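# Sharp Noise Ceilings for Sequence-Level Penalties in a Long-Response Model of Policy Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression-based policy mirror descent shares its population optimum with an importance-weighted surrogate that has a mixed KL–χ² penalty. The surrogate makes the χ² strength a free parameter, and positive values have been observed to stabilize training. We determine how much stability a penalty can supply in a solvable model. Responses contain $H$ independent binary reasoning tokens, training is plain SGD with step size $\eta$ and minibatch size $B$, and $H,B\to\infty$ proportionally. Suppose the reward has variance at least $\sigma^2$ given the trained tokens. If $\sigma\eta H/B$ exceeds $\varphi^{3/2}e^{-\varphi/2}\approx0.916$, where $\varphi$ is the golden ratio, the surrogate leaves every trust region around a frozen rollout policy. This holds for every baseline and every smooth sequence-level penalty with polynomially bounded derivatives. The ceiling falls to $1/\sqrt{2e}\approx0.429$ for KL–χ² penalties, among which KL alone is optimal, and to about $0.286$ for χ² alone. An instance with purely noisy reward shows that all three constants are sharp. On that instance, tuned regression has no ceiling and is optimal among smooth sequence-level losses of equal reward sensitivity. We also construct a realizable task on which the surrogate drives accuracy from $1-\varepsilon$ to at most $\varepsilon$, while regression with the same population optimum converges to accuracy one.

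## 1 Introduction

Reinforcement learning for language models often takes several optimizer steps on responses from one rollout policy. Each step moves the learner away from that policy, partly through gradient noise. An importance-weighted objective then has more variable weights, so the next step is noisier. A penalty on policy ratios is meant to interrupt this feedback. However, the penalty is estimated from the same responses and adds noise of its own.

Anonymous (2027) shows that two-temperature regression implicitly applies a χ² penalty with coefficient below $1/4$. That work removes the restriction by optimizing a KL–χ² surrogate directly. On MATH, every positive coefficient tested survives where the KL-only runs fail. On DAPO-Math-17k, coefficient $0.3$ continues training, while coefficient $1$ loses both reward and response length. The effects of parameterization and stochastic optimization are left open.

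We ask how far explicit regularization can be taken. Can a larger coefficient, a better baseline, or a different penalty absorb any amount of gradient noise? Existing theory gives sufficient conditions for regularized importance-weighted training to succeed (A. Huang et al., 2026). We prove a limit that applies to all smooth sequence-level penalties at once, together with constructions that match it.

Our results concern plain SGD on a policy with many independent reasoning tokens, in the limit where response length and minibatch size grow proportionally. Each family of penalties that we consider has an exact noise ceiling. Within the KL–χ² family, the χ² term does not raise it. The best penalty raises the χ² ceiling by a factor of about $3.2$, and it is a shifted squared log-ratio. Removing the importance weight from the reward as well gives regression, which has no ceiling on the pure-noise instance. A second construction shows that gradient noise turns an explicit χ² penalty into a length penalty that can destroy accuracy.

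## 2 Background and related work

We first write regression and explicit surrogates in a common form, then discuss the work closest to our analysis.

### 2.1 Regression and explicit surrogates

Fix a prompt and a rollout policy $\mu$. For a response $y$ with reward $r\in\{0,1\}$, let $q=\pi(y)/\mu(y)$ and $\ell=\log q$. A sequence-level objective has gradient $g(\ell,r)\nabla\log\pi(y)$ for a scalar function $g$, which we call its *weight*.

**Explicit surrogates.** With baseline $v$ and penalty $f$, the per-response objective is $q(r-v)-f(q)$. Its weight is $q(r-v-f'(q))$. The mixed penalty is $f(q)=\beta(q\log q-q+1)+\frac\xi2(q-1)^2$ with $\beta,\xi\ge0$, which gives

$$g(\ell,r)=q\big(r-v-\beta\ell-\xi(q-1)\big).\tag{1}$$

**Regression.** The objective $-(\beta\ell-r+v)^2/(2\beta)$ has weight

$$g(\ell,r)=r-v-\beta\ell.\tag{2}$$

This scaling makes (1) and (2) agree at $q=1$. The soft baseline $V_b=b\log\mathbb E_\mu e^{r/b}$ is used by Brantley et al. (2025). Its limit as $b\to\infty$ is the mean baseline of Kimi Team (2025).

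**Population equivalence.** For nonconstant rewards and $b\in(\beta,\infty]$, there is a unique $\xi_b>0$ for which regression with $v=V_b$ and the mixed surrogate have the same population optimum. It satisfies $\xi_b\le\frac12\sqrt{\mathrm{Var}_\mu r}$ (Anonymous, 2027, Propositions 1 and 2). This extends results of Xu et al. (2026) and Sakhi et al. (2026).

### 2.2 Importance weights and penalty choices

**Variance of sequence ratios.** Exponential growth of importance-weight variance with the horizon is well known (Liu et al., 2018). L. Huang et al. (2026) observe that a falling effective sample size precedes training collapse. They respond with smaller steps and a minimum-variance baseline. Li et al. (2026) describe effective sample size through Gaussian log-ratios. Cao et al. (2026) identify importance weighting and KL regularization with a suitable baseline as the two consistent forms of off-policy update.

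**Penalties and shifts.** Luo et al. (2026) motivate a ratio-variance penalty by the second-order agreement of $f$-divergences. Our thresholds agree for small trust regions and separate for larger ones. REINFORCE-K (2026) bounds weight variance using a squared log-ratio penalty. Baselines below the mean are proposed by Arnal et al. (2025) and Sakhi et al. (2026). Thus the ingredients of our extremal losses are known. We prove their optimality for a specific stability criterion.

### 2.3 High-dimensional dynamics and scope of our analysis

Reducing SGD to a few summary statistics follows Saad and Solla (1995) and Ben Arous et al. (2022). Optimizing the resulting drift over the update rule follows Kinouchi and Caticha (1992), who did so for the perceptron. We apply these ideas to policy ratios. To our knowledge, the ceilings and the example in Section 4 are new.

We study losses that depend on a response through its sequence ratio and reward. Token-level penalties, momentum, and coefficients computed from a response's own group are outside the analysis.

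## 3 The noise ceiling of explicit regularization

We derive the limiting training dynamics and then optimize them over each family of losses. Appendix A contains the proofs.

**Policy.** A response begins with an opening token $a$ from a fixed finite set, drawn from a softmax $\pi_\theta$. Each opening is long, $\lambda(a)=1$, or short, $\lambda(a)=0$. A long opening is followed by $H$ independent reasoning tokens $z_j\in\{-1,1\}$ with probabilities $e^{u_jz_j}/(2\cosh u_j)$. Every response ends with an untrained answer token, which is correct with probability $m(a)$ independently of $z$. The trained parameters are $(\theta,u)$, and initially $u=0$.

**Training.** A round freezes the current policy as $\mu$ and takes $K$ steps

$$(\theta,u)\leftarrow(\theta,u)+\frac\eta B\sum_{i=1}^Bg(\ell_i,r_i)\nabla\log\pi(y_i).$$

Each step uses $B$ fresh independent responses from $\mu$. We call a weight *smooth* if it is twice continuously differentiable in $\ell$ and $|g|+|g'|+|g''|\le C_0e^{C_0|\ell|}$ for some $C_0$. All weights below are smooth and do not depend on $H$. They may follow any schedule across steps. In (1) and (2), $v$ and $\xi$ may also be continuous functions of the rollout pass rate.

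Let $\delta$ be the change in $u$ since the round began, and put $w(a)=\pi_\theta(a)/\mu(a)$. For $s\ge0$, take $a\sim\mu$, $r\sim\mathrm{Bernoulli}(m(a))$, and an independent $L\sim N(-s/2,s)$. With $g$ evaluated at $\ell=\log w(a)+\lambda(a)L$, define

$$\kappa=\mathbb E[\lambda(a)(g-g')],\qquad G=\mathbb E[\lambda(a)g^2].$$

**Proposition 1 (Long-response limit).** *Fix $\eta$, $K$, and the number of rounds. Let $H\to\infty$ with $H/B\to\alpha\in(0,\infty)$. Then $(\theta,|\delta|^2)$ converges in probability, at every step, to the solution $(\theta,s)$ of*

$$s^+=(1-\eta\kappa)^2s+\eta^2\alpha G,\qquad \theta^+=\theta+\eta\,\mathbb E[g\,(e_a-\pi_\theta)].\tag{3}$$

*Here $e_a$ is a coordinate vector, and each round starts at $s=0$. The KL and χ² divergences of the reasoning tokens from their rollout distribution converge to $s/2$ and $e^s-1$.*

Thus $\kappa$ is the rate at which the loss pulls the reasoning tokens back, and $G$ measures the noise it injects. We write $s_k$ for the solution after $k$ steps of one round and allow that round to be arbitrarily long. A trust region of radius $R$ is the condition $s\le R$.

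For $\sigma\in(0,1/2]$, call an instance *$\sigma$-noisy* if every opening is long and $m(a)(1-m(a))\ge\sigma^2$ for all $a$. The *pure-noise instance* has one opening, which is long, and $m(1-m)=\sigma^2$. Every policy has the same reward on this instance, so it isolates stability. Define

$$\gamma=\eta\alpha,\qquad \rho=\sigma\gamma=\lim\frac{\sigma\eta H}{B}.$$

We call $\rho$ the *noise level*. To exclude losses that gain stability by ignoring the reward, we measure the *reward sensitivity* $\mathbb E[g(\ell,1)-g(\ell,0)]$. It equals one for regression and for every explicit surrogate.

| Family | $A(s)$ | $D(s)$ | $c(s)=s/\sqrt{AD}$ | Ceiling $\sup_s c(s)$ |
|---|---|---|---|---|
| 1. Surrogate, χ² only | $e^s$ | $e^{3s}(e^s-1)$ | $se^{-2s}/\sqrt{e^s-1}$ | $\approx0.286$ |
| 2. Surrogate, KL–χ² | $e^s$ | $se^s$ | $\sqrt s\,e^{-s}$ | $1/\sqrt{2e}\approx0.429$ |
| 3. Surrogate, forward KL | $e^s$ | $1-e^{-s}$ | $s/\sqrt{e^s-1}$ | $\approx0.805$ |
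| 4. Surrogate, any penalty | $e^s$ | $s/(1+s)$ | $\sqrt{s(1+s)}\,e^{-s/2}$ | $\varphi^{3/2}e^{-\varphi/2}\approx0.916$ |
| 5. Any weight of sensitivity $\ge1$ | $1$ | $s/(1+s)$ | $\sqrt{s(1+s)}$ | $\infty$ |

Table 1. Families of smooth weights, with arbitrary baselines and penalty strengths. Forward KL means $f(q)=\beta(q-1-\log q)$. We set $c(0)=0$ and $\varphi=(1+\sqrt5)/2$.

The next result gives the least noise that each family must inject to obtain a given restoring rate.

**Proposition 2 (Noise cost of a restoring force).** *On every $\sigma$-noisy instance, each family in Table 1 satisfies*

$$G\ge\sigma^2A(s)+\kappa^2D(s).\tag{4}$$

*On the pure-noise instance, for every $s>0$ and $\kappa>0$, some member of each family attains equality. In family 2, equality requires $\xi=0$. With $\beta=\kappa/(1+s)$ and $v=m-\beta s/2$, equality in family 4 is attained by*

$$f(q)=\tfrac\beta2\big[(\log q)^2+s(q-1-\log q)\big],$$

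*and equality in family 5 is attained by regression.*

The restoring force is linear in $\kappa$ and its cost is quadratic. Increasing the penalty therefore helps only up to a point.

**Proposition 3 (Sharp noise ceilings).** *Fix a family in Table 1 and a radius $R>0$. Let $C(R)=\max_{0\le s\le R}c(s)$.*

*(a) Suppose $\rho>C(R)$. On every $\sigma$-noisy instance, under every schedule of weights from the family, $s_k>R$ for some*

$$k\le1+\frac{\alpha R}{\rho^2-C(R)^2}.$$

*(b) Suppose $0<\rho<C(R)$. On the pure-noise instance, some fixed weight in the family keeps $s_k\le R$ for all $k$, whenever $\eta$ is sufficiently small and $\alpha=\rho/(\sigma\eta)$.*

*(c) In families 1–4, suppose $\rho$ exceeds the ceiling $C_*=\sup_sc(s)$. Put $\Delta=(\rho^2-C_*^2)/\alpha$ and $x_k=\Delta e^{s_k}$. For the instances and schedules in (a), $x_k\ge1$ and $x_{k+1}\ge e^{x_k}$ whenever $k\ge\lceil2/\Delta\rceil$.*

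*(d) The conclusion of (b) holds for mean-baseline regression with a suitable $\beta$ whenever $0<\rho<(2+R)\sqrt{R/(4+R)}$. This threshold is at least $\sqrt{8/9}$ times the threshold of family 5.*

Above the ceiling, the limiting χ² divergence eventually grows as a tower of exponentials, whatever the penalty schedule. By Proposition 1, the stochastic algorithm leaves each fixed trust region within the bound in (a), with probability tending to one.

On the pure-noise instance, regression can be kept bounded at every noise level. Its best baseline lies below the mean, and hence outside the range of soft baselines. Part (d) shows that the improvement is small. No loss in family 5 tolerates more than $1.061$ times the noise that tuned mean-baseline regression tolerates at the same radius.

### 3.1 Choosing the explicit coefficient

Proposition 3 allows the coefficients to be tuned. For a fixed mixed surrogate, stability restricts them from both sides.

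**Proposition 4 (A window for the χ² strength).** *Use a fixed weight (1) on the pure-noise instance. If $(s_k)$ is bounded, then*

$$\gamma(\beta+\xi)<2\qquad\text{and}\qquad\gamma\sigma^2\le\frac{2\beta}e+\frac{2\xi}3\log\frac2{\gamma\xi},$$

*where the last term is zero at $\xi=0$. For $v=0$, $\beta=0.001$, $m=0.01$, $\gamma=2$, and sufficiently small $\eta$, the sequence is bounded at $\xi=0.3$ and unbounded at $\xi=0$ and $\xi=1$.*

The numerical example has the same ordering as the DAPO runs of Anonymous (2027), although it is not fitted to them. In this model, adding χ² helps because the KL coefficient is small. By Proposition 2, a larger KL coefficient with a suitable baseline supplies the same restoring rate with strictly less noise.

### 3.2 From the limit to practical training

We take $H,B\to\infty$ before letting the number of steps grow. At a fixed batch size, (3) should not be expected to hold once the ratios are too dispersed for the batch to sample their tails. The families already separate at moderate $s$. The effective-sample-size fraction of the reasoning tokens is $e^{-s}$, so the fractions $0.33$–$0.61$ reported by Anonymous (2027) would correspond to $s$ between about $0.5$ and $1.1$.

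**Remark 1 (Unequal step sizes).** Split the reasoning positions into finitely many blocks, with step sizes $\eta_i$ and limiting sizes $H_i/B\to\alpha_i$. Exit from the trust region above $C(R)$ still holds, with $\gamma=\sum_i\eta_i\alpha_i$.

**Remark 2 (Gradient clipping).** Clip the gradient norm at $M$ on the pure-noise instance. If $\rho>1/\sqrt{2e}$ and $\eta^2M^2\alpha>4/e$, then $s_k\to\infty$ under every schedule of mixed surrogates.

**Remark 3 (Other policies).** Consider any differentiable policy and any surrogate, at any batch size. Let $S=\nabla\log\pi(y)$, and let $\delta$ be the full parameter displacement. If the reward has variance at least $\sigma^2$ given $(q,S)$, then

$$\mathbb E|\delta^+|^2-|\delta|^2\ge\frac{\eta^2\sigma^2}B\,\mathbb E_\mu\big[q^2|S|^2\big]-B\,\mathbb E_\mu\frac{(\delta\cdot S)^2}{|S|^2},$$

with $0/0=0$. The right side does not depend on the penalty. Our model makes both expectations explicit, with $H$ playing the role of $|S|^2$.

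## 4 An example of accuracy collapse

Leaving a trust region need not lower the reward. We now give a task on which the explicit penalty does lower it.

**Task and training.** There are two openings. The short one always fails, and the long one always succeeds. The pass rate $p$ is therefore the probability of the long opening. The unrestricted optimum of the mixed objective has one ratio for each reward value. It belongs to our policy class and raises $p$.

Fix $K\ge2$ and $\beta>0$. Let $v(p)$ and $\xi(p)$ be continuous on $[0,1]$, with $v<1$ and $\xi>0$ on $(0,1)$. This includes baseline-free training with a fixed positive coefficient or with $\xi=p$. It also includes $v=V_b$ and $\xi=\xi_b$ for $b>\beta$, where the surrogate and regression have the same population optimum. Fix $\tau>0$ and set $\alpha=\tau/\eta^2$, so that $\tau$ is the limit of $\eta^2H/B$. Let $p_t$ be the pass rate after $t$ rounds of (3), with $p_0\in(0,1)$.

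**Proposition 5 (A common optimum with opposite outcomes).** *Fix $\varepsilon\in(0,1/2)$. The following statements hold for all sufficiently small $\eta$.*

*(a) If $p_0\le1-\varepsilon$ and*

$$\tau>\max_{\varepsilon\le p\le1-\varepsilon}\frac{\log(1+2/\xi(p))}{p\,(1-v(p))^2},$$

*then the mixed surrogate has $p_t\le\varepsilon$ for all large $t$.*

*(b) Under regression with the same $\beta$, $v$, $\eta$, and $\alpha$, the pass rate increases to one.*

*(c) For $K=2$, $v=0$, and constant $\xi$, put $\xi_c=(2-\beta\tau/2)/(e^\tau-1)$. The surrogate has $p_t\to1$ if $\xi<\xi_c$, and $\sup_tp_t<1$ if $\xi>\xi_c$.*

**Why does the surrogate abandon the correct response?** Gradient noise displaces the reasoning tokens during each round. The surrogate charges this displacement to the long opening. Its effective advantage over the short opening becomes

$$1-\tfrac{\beta s}2-\xi(e^s-1)\quad\text{for the surrogate},\qquad1+\tfrac{\beta s}2\quad\text{for regression}.\tag{5}$$

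Resetting the rollout policy clears $s$ but keeps the resulting change in $p$. In (c), the largest usable coefficient decays exponentially in $\eta^2H/B$. It is below $1/4$ once $\tau\ge\log9$.

**Is regression free of length bias?** No. Equation (5) gives it a length bonus of $\beta s/2$, which matches a unit reward gap only when $s$ reaches $2/\beta$. The two signs agree with the length collapse at $\xi=1$ and the length excursions under regression reported by Anonymous (2027). We do not claim to identify the cause of those observations. In particular, our results do not explain why the soft-baseline regression runs in that work failed.

## 5 Conclusion and Future Work

In the long-response model, a smooth penalty on sequence ratios can absorb only a bounded amount of gradient noise, and we have computed the bound exactly. The χ² term does not improve on tuned KL. On the pure-noise instance, the best penalty is a shifted squared log-ratio and the best loss is regression. Sharing a population optimum does not prevent two objectives from reaching opposite accuracies. The corresponding ceilings for token-level penalties, momentum, and prefix-dependent policies remain open.

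## Reproducibility Statement

Sections 3 and 4 specify the model and all assumptions. The paper reports no experiments. Decimal constants are evaluations of the displayed formulas.

## References

Anonymous. A unified KL–χ² geometry of approximate policy mirror descent. Under review at ICLR, 2027.

C. Arnal et al. Asymmetric REINFORCE for off-policy reinforcement learning: Balancing positive and negative rewards. arXiv:2506.20520, 2025.

G. Ben Arous, R. Gheissari, and A. Jagannath. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. *NeurIPS*, 2022.

K. Brantley et al. Accelerating RL for LLM reasoning with optimal advantage regression. arXiv:2505.20686, 2025.

H. Cao, Y. Yuan, and T. Xie. Anatomy of off-policy policy gradient: Importance sampling, KL regularization, and baselines. arXiv:2610.25725, 2026.

A. Huang, N. Jiang, S. M. Kakade, S. Malladi, A. Krishnamurthy, and D. J. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

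L. J. Huang, Z. Zhang, Q. Hu, S. Yang, and S. Han. Stable asynchrony: Variance-controlled off-policy RL for LLMs. arXiv:2602.17616, 2026.

Kimi Team. Kimi k1.5: Scaling reinforcement learning with LLMs. arXiv:2501.12599, 2025.

O. Kinouchi and N. Caticha. Optimal generalization in perceptrons. *Journal of Physics A*, 25, 1992.

Y. Li, Y. Zhou, and T. Lan. On the origin and evolution of training-inference mismatch in LLM reinforcement learning. arXiv:2610.40945, 2026.

Q. Liu, L. Li, Z. Tang, and D. Zhou. Breaking the curse of horizon: Infinite-horizon off-policy estimation. *NeurIPS*, 2018.

Y. Luo et al. Ratio-variance regularized policy optimization. arXiv:2605.26784, 2026.

REINFORCE-K: Stable asynchronous RL with KL-regularized importance sampling. arXiv:2612.27713, 2026.

D. Saad and S. A. Solla. Exact solution for on-line learning in multilayer neural networks. *Physical Review Letters*, 74, 1995.

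O. Sakhi, A. Arzhantsev, I. Aouali, and F. Vasile. Off-policy learning to reason works because it is more pessimistic than you think. arXiv:2605.28150, 2026.

Z. Xu, Q. Lu, C. Yu, and T. Zhao. Approximation of log-partition function in policy mirror descent induces implicit regularization for LLM post-training. arXiv:2602.05933, 2026.

## A Proofs for the noise ceilings and the example

### A.1 Long-response limit

*Proof of Proposition 1.* We first analyze one step from deterministic parameters indexed by $H$. Let the reasoning parameters be $u$ under $\mu$ and $u+\delta$ under $\pi$. Assume that the opening logits of both policies converge and that

$$\|u\|_\infty+\|\delta\|_\infty\to0,\qquad|\delta|^2\to s.\tag{6}$$

**Ratio.** On a long response, $\ell=\log w(a)+L_H$, where

$$L_H=\sum_j\big[\delta_jz_j-\log\cosh(u_j+\delta_j)+\log\cosh u_j\big].$$

Under $\mu$, the summands are independent and bounded by $2|\delta_j|$. Their means are $-\frac12\delta_j^2(1+o(1))$ and their variances are $\delta_j^2(1+o(1))$, uniformly in $j$. Lindeberg's theorem gives $L_H\Rightarrow N(-s/2,s)$, with Chebyshev's inequality covering $s=0$. Hoeffding's lemma gives $\sup_H\mathbb Ee^{tL_H}<\infty$ for every real $t$.

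Expectations of continuous functions of exponential growth therefore converge. Applying this to $Le^L$ and $e^{2L}-1$ gives the two divergences. Chebyshev's inequality then gives the update of $\theta$.

**Mean gradient.** The score of $u_j$ on a long response is $S_j=z_j-\tanh(u_j+\delta_j)$. Fix a long $a$ and a reward $r$. Put $\psi(L)=g(\log w(a)+L,r)$ and $t_j=\tanh u_j$. Let $L_H^\pm$ be $L_H$ with $z_j$ set to $\pm1$. Averaging over $z_j$ gives

$$\mathbb E[\psi(L_H)(z_j-t_j)]=\frac{1-t_j^2}2\,\mathbb E[\psi(L_H^+)-\psi(L_H^-)]=\delta_j\big(\mathbb E\psi'(L_H)+o(1)\big).$$

The last step uses $L_H^+-L_H^-=2\delta_j$ and the bound on $g''$, and is uniform in $j$. Also $S_j=z_j-t_j-\delta_j(1+o(1))$. Hence the single-response gradient $X=\lambda(a)gS\in\mathbb R^H$ satisfies $|\mathbb EX+\kappa\delta|\to0$.

**Noise.** Let $\tilde X_1,\dots,\tilde X_B$ be independent copies of $X-\mathbb EX$, with average $W$ and common covariance $\Sigma$. For a unit vector $h$, the variable $h\cdot S$ has mean of size at most $|\delta|$ and uniformly sub-Gaussian fluctuations. All moments of $g$ are bounded. Cauchy–Schwarz gives $\mathbb E(h\cdot X)^2=O(1)$, so $\|\Sigma\|_{\rm op}=O(1)$. In particular, $\mathbb E(\delta\cdot W)^2=O(1/B)$. Next,

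$$|W|^2=\frac HB\cdot\frac1B\sum_i\frac{|\tilde X_i|^2}H+\frac1{B^2}\sum_{i\ne i'}\tilde X_i\cdot\tilde X_{i'}.$$

We have $|S|^2=H(1+o(1))$ uniformly in $z$, and $|\mathbb EX|=O(1)$. Thus $|\tilde X_i|^2/H$ has mean tending to $G$ and bounded variance. The first term tends to $\alpha G$ in probability. The second term has second moment at most $2\operatorname{tr}(\Sigma^2)/B^2=O(H/B^2)$. Finally, $\mathbb E\sum_jW_j^4=O(H/B^2)$, so $\|W\|_\infty\to0$ in probability.

It follows that $\delta^+=(1-\eta\kappa)\delta+\eta W+o(1)$ satisfies (6) in probability, with the value $s^+$ in (3).

**Induction.** Suppose the hypotheses hold in probability for random parameters. Every subsequence has a further subsequence along which they hold almost surely. Conditional on the past, the next minibatch is an independent sample from $\mu$. The one-step result and bounded convergence therefore give the hypotheses at the next step. A new round replaces $(u,\delta)$ by $(u+\delta,0)$, which preserves (6) with $s=0$. □

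### A.2 Noise cost of a restoring force

*Proof of Proposition 2.* Let $\bar g=\mathbb E[g\mid a,L]$. The variance decomposition gives

$$G=\mathbb E\big[m(a)(1-m(a))\,(g(\ell,1)-g(\ell,0))^2\big]+\mathbb E\bar g^2.$$

For a surrogate, $g(\ell,1)-g(\ell,0)=w(a)e^L$. Since $\mathbb Ew^2\ge1$ and $\mathbb Ee^{2L}=e^s$, the first term is at least $\sigma^2e^s$. In family 5, Jensen's inequality bounds it below by $\sigma^2$. On the pure-noise instance, these are equalities for surrogates and regression, respectively.

It remains to bound $\mathbb E\bar g^2$. Since $D(0)=0$, assume $s>0$. Put $\kappa_a=\mathbb E[\bar g-\bar g'\mid a]$, so that $\kappa=\mathbb E\kappa_a$. By Jensen's inequality, it suffices to prove $\mathbb E[\bar g^2\mid a]\ge\kappa_a^2D(s)$. We condition on $a$ and write $w=w(a)$.

**Families 4 and 5.** Gaussian integration by parts gives $\mathbb E[\bar g\,(L+s/2)]=s\,\mathbb E\bar g'$. Consequently,

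$$s\kappa_a=-\mathbb E[\bar g\,(L-s/2)],\qquad\mathbb E(L-s/2)^2=s+s^2.$$

Cauchy–Schwarz yields $\mathbb E\bar g^2\ge\kappa_a^2s/(1+s)$. Equality holds for $\bar g=-\beta(L-s/2)$, which has $\kappa_a=\beta(1+s)$. The two losses in the statement have weights

$$q(r-m)-\beta(\ell-s/2)\qquad\text{and}\qquad r-m-\beta(\ell-s/2).$$

Both have this conditional mean on the pure-noise instance.

**Family 3.** Here $\bar g=\beta+de^L$ with $d=w(m(a)-v-\beta)$. Thus $\kappa_a=\beta$ and

$$\mathbb E\bar g^2=\beta^2+2\beta d+d^2e^s\ge\beta^2(1-e^{-s}).$$

Choosing $v$ so that $d=-\beta e^{-s}$ gives equality.

**Families 1 and 2.** Here $\bar g=e^L(d-\beta wL-\xi w^2e^L)$ with $d=w(m(a)-v-\beta\log w+\xi)$. Hence $\kappa_a=\beta w+\xi w^2e^s$. Tilting the Gaussian law by $e^{2L}$ gives

$$\mathbb E\bar g^2=e^s\,\mathbb E(d-Y)^2,\qquad Y=\beta w\tilde L+\xi w^2e^{\tilde L},\qquad\tilde L\sim N(3s/2,s).\tag{7}$$

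This is at least $e^s\operatorname{Var}Y$, with equality when $v$ makes $d=\mathbb EY$. We have $\operatorname{Cov}(\tilde L,e^{\tilde L})=se^{2s}$ and $\operatorname{Var}e^{\tilde L}=e^{4s}(e^s-1)$. Therefore

$$\operatorname{Var}Y=s(\beta w+\xi w^2e^{2s})^2+\xi^2w^4e^{4s}(e^s-1-s).\tag{8}$$

This is at least $s\kappa_a^2$, with equality exactly when $\xi=0$. When $\beta=0$, it equals $\kappa_a^2e^{2s}(e^s-1)$. These are the bounds for families 2 and 1. In each family, scaling the penalty gives any prescribed $\kappa>0$ on the pure-noise instance. □

### A.3 Sharp noise ceilings

*Proof of Proposition 3.* Write $F=\gamma G-2\kappa s$. Equation (3) becomes

$$s^+=s+\eta F+\eta^2\kappa^2s.\tag{9}$$

For $s>0$, applying (4) and completing the square gives

$$F\ge\frac{A(s)}\gamma\big(\rho^2-c(s)^2\big)+\gamma D(s)\Big(\kappa-\frac s{\gamma D(s)}\Big)^2,\tag{10}$$

with equality whenever (4) is an equality. At $s=0$, we have $F\ge\rho^2/\gamma$. In both cases,

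$$s^+\ge s+\frac{A(s)}\alpha\big(\rho^2-c(s)^2\big).\tag{11}$$

(a) Since $A\ge1$, every step from $s\le R$ increases $s$ by at least $(\rho^2-C(R)^2)/\alpha$.

(b) Choose $s_*\in(0,R]$ with $c(s_*)>\rho$. Take the weight that attains (4) at $s_*$ with $\kappa=s_*/(\gamma D(s_*))$. It depends on $\gamma=\rho/\sigma$ but not on $\eta$. For this fixed weight, $F$ and $\kappa$ are continuous in $s$, and (10) gives $F(s_*)<0$.

Choose $\zeta\in(0,s_*)$ so that $F<0$ on $[s_*-\zeta,s_*]$. For small $\eta$, (9) gives $s^+\le s$ on this interval and $s^+\le s+\zeta$ on $[0,s_*-\zeta]$. Thus $[0,s_*]$ is invariant.

(c) Equation (11) gives $s_{k+1}\ge s_k+x_k$, so $x_{k+1}\ge x_ke^{x_k}$. While $x_k\le1$, the inequality $e^{-x}\le1-x/2$ gives $1/x_{k+1}\le1/x_k-1/2$. Since $x_0=\Delta$, the increasing sequence reaches one within $\lceil2/\Delta\rceil$ steps. Afterwards, $x_{k+1}\ge e^{x_k}$.

(d) Regression with $v=m$ has $\kappa=\beta(1+s/2)$ and $G=\sigma^2+\beta^2(s+s^2/4)$. It therefore satisfies (4) with equality for $A=1$ and $D=s(4+s)/(2+s)^2$. The proof of (b) applies at $s_*=R$ and gives the stated threshold. Its squared ratio to $\sqrt{R(1+R)}$ is

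$$\frac{(2+R)^2}{(4+R)(1+R)}=1-\frac1{R+5+4/R}\ge\frac89.$$

Finally, $se^{-2s}$ is maximized at $s=1/2$. The function $s(1+s)e^{-s}$ is maximized where $s^2=s+1$, with value $\varphi^3e^{-\varphi}$. These give the two closed-form ceilings in Table 1. □

### A.4 The coefficient window

*Proof of Proposition 4.* If $F>0$ everywhere, continuity and (9) force $s_k\to\infty$. A bounded sequence therefore requires $F(s)\le0$ at some $s$, and $s>0$ because $F(0)>0$. At this point, (7) and (8) with $w=1$ give

$$\gamma e^s\big[\sigma^2+s(\beta+\xi e^{2s})^2\big]\le2s(\beta+\xi e^s).$$

Dropping $\sigma^2$ and using $e^s\le e^{2s}$ gives $\gamma(\beta e^s+\xi e^{3s})<2$. This proves the first condition. For $\xi>0$, it also gives $s<\frac13\log\frac2{\gamma\xi}$. Dropping the other term gives $\gamma\sigma^2\le2\beta se^{-s}+2\xi s$, which proves the second condition.

In the numerical example, $\xi=1$ violates the first condition and $\xi=0$ violates the second. For $\xi=0.3$ and $s=0.1$, (7) and (8) give

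$$e^{-s}G=\sigma^2+(d-\mathbb EY)^2+\operatorname{Var}Y<0.0099+0.0033+0.0143=0.0275.$$

Meanwhile $e^{-s}\kappa s>0.03$. Since $\gamma=2$, we have $F(0.1)<0$, and the invariance argument in A.3 applies. □

### A.5 Step sizes, clipping, and other policies

**Remark 1.** The estimates in A.1 apply to each block. They give $s_i^+=(1-\eta_i\kappa)^2s_i+\eta_i^2\alpha_iG$, with $\kappa$ and $G$ evaluated at $s=\sum_is_i$. Thus $\sum_is_i/\eta_i$ increases by at least $F$ in each step. By (10), $F$ is bounded below by a positive constant while $s\le R$. The sum is bounded on that region, so the sequence must leave it.

**Remark 2.** By A.1, the gradient norm converges to $n=(\kappa^2s+\alpha G)^{1/2}>0$. Clipping replaces $\eta$ in (3) by $\eta\min\{1,M/n\}$. If $n\le M$, then (11) gives an increment of at least $(\rho^2-1/(2e))/\alpha$. Otherwise,

$$s^+-s=\eta^2M^2-\frac{2\eta M\kappa s}n\ge\eta M\Big(\eta M-\frac2{\sqrt{e\alpha}}\Big).$$

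Here we used $n^2\ge\alpha\kappa^2se^s$ and $se^{-s}\le1/e$. Both lower bounds are positive constants.

**Remark 3.** The minibatch gradient has expected squared norm at least $\mathbb E[g^2|S|^2]/B$. With $\bar g=\mathbb E[g\mid q,S]$, the expected increment is therefore at least

$$\mathbb E\Big[2\eta\,\bar g\,\delta\cdot S+\frac{\eta^2}B(\bar g^2+\sigma^2q^2)|S|^2\Big].$$

Minimizing pointwise over $\bar g$ gives the stated inequality. □

### A.6 Accuracy collapse

The pair $(V_b,\xi_b)$ satisfies the assumptions of Section 4. Indeed, $\xi_b(p)$ solves $pw_1+(1-p)w_0=1$, where $\beta\log w_r+\xi w_r=r-V_b(p)$. The left side of the normalization equation is continuous in $(p,\xi)$ and strictly decreasing in $\xi$. This gives continuity on $(0,1)$. The bound $\xi_b\le\frac12\sqrt{p(1-p)}$ gives continuity at the endpoints.

*Proof of Proposition 5.* Consider a round starting at pass rate $p$. Let $\omega_k$ be the log-odds of the long opening after $k$ steps. Write $w_1$ and $w_0$ for the current ratios of the long and short openings. Both satisfy $|\log w|\le|\omega_k-\omega_0|$. Equation (3) gives

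$$\omega_{k+1}-\omega_k=2\eta p(1-p)\big[w_0\,\mathbb Eg(\log w_1+L,1)-w_1\,g(\log w_0,0)\big],$$

$$s_{k+1}=(1-\eta\kappa)^2s_k+\tau G.$$

The functions $v$ and $\xi$ are bounded, and $K$ and $\tau$ are fixed. Induction on $k\le K$ therefore gives $s_k=O(1)$, $\kappa=O(1)$, and $\omega_k-\omega_0=O(\eta)$. These bounds are uniform in $p\in(0,1)$ and $\eta\le1$. Using the bound on $g'$, we obtain

$$\omega_K-\omega_0=2\eta p(1-p)\Big[\sum_{k=0}^{K-1}\Gamma(s_k)+O(\eta)\Big],\qquad\Gamma(s)=\mathbb Eg(L,1)-g(0,0),\tag{12}$$

again uniformly in $p$. Since $\mathbb Ee^L=1$, $\mathbb ELe^L=s/2$, and $\mathbb Ee^{2L}=e^s$, the function $\Gamma$ is given by (5).

(a) We have $s_1=\tau p(1-v(p))^2$. Also $s_{k+1}\ge s_k-O(\eta)$, so $s_k\ge s_1-O(\eta)$ for $1\le k<K$. The bracket in (12) is therefore at most

$$K-(K-1)\,\xi(p)(e^{s_1}-1)+O(\eta).$$

The condition on $\tau$ gives $\xi(p)(e^{s_1}-1)>2\ge K/(K-1)$ on $[\varepsilon,1-\varepsilon]$. By continuity, the same holds on $[\varepsilon',1-\varepsilon]$ for some $\varepsilon'\in(0,\varepsilon)$.

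For small $\eta$, every round starting in this larger interval lowers the log-odds by at least a fixed positive multiple of $\eta$. Hence $p_t$ eventually falls below $\varepsilon'$. Take $\eta$ small enough that each round changes $p$ by less than $\varepsilon-\varepsilon'$. Then $(0,\varepsilon]$ is invariant.

(b) For regression, $\Gamma\ge1$. For small $\eta$, each round raises the log-odds by at least $\eta Kp(1-p)$. Thus $p_t$ is increasing and cannot have a limit below one.

(c) The bracket in (12) is $2-\beta\tau p/2-\xi(e^{\tau p}-1)+O(\eta)$. Its main term decreases in $p$, and at $p=1$ it has the sign of $\xi_c-\xi$. If $\xi<\xi_c$, the bracket is uniformly positive for small $\eta$, and the argument in (b) applies. If $\xi>\xi_c$, it is negative for all $p$ above some $\bar p<1$. Rounds starting above $\bar p$ then lower the log-odds, and all other rounds raise it by at most $O(\eta)$. Hence $\sup_tp_t<1$. □
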